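# Identifiability of Simplex Volume Minimization Beyond Sufficient Scattering: The Asymmetric Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum volume enclosing simplex (MVES) criterion is known to recover $N$ endmembers when the uniform pixel purity level exceeds $1/\sqrt{N-1}$. This sufficiently scattered condition asks the abundances to surround the ball inscribed in the unit simplex. We prove that the ball can be replaced by any member of a large family of convex sets built from hypertrees. The proof rests on a new determinant inequality. For abundances that fill the simplex up to individual caps $\alpha_1,\dots,\alpha_N$, we deduce that MVES is identifiable if and only if $\min_i\alpha_i\ge 1/(N-1)$ and $\sum_i\alpha_i>2$, whereas sufficient scattering needs every cap to exceed $2/N$. We find the least purity level at which recovery is possible; it corresponds to a ball whose radius is $N-1$ times smaller than the inscribed one. We also answer, up to an additive constant, a question of Lin et al. on pixels that mix three or more endmembers.

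## 1 Introduction

Blind hyperspectral unmixing (HU) seeks the spectra of the materials in a scene, called endmembers, from pixels that are unknown convex combinations of them. Craig [1] proposed to estimate the endmembers by the vertices of the smallest simplex containing the pixels. This MVES criterion is exact when each endmember has a pure pixel [2], but its main appeal is that it often succeeds without pure pixels.

Lin, Ma, Li, Chi and Ambikapathi [3] explained this by proving exact recovery whenever the uniform pixel purity level $\gamma$ exceeds $1/\sqrt{N-1}$. Fu et al. [4] obtained the same conclusion under the sufficiently scattered condition (SSC), which comes from nonnegative matrix factorization [5], and the two conditions were shown to be equivalent in [6]. The SSC, or a strengthening of it, also underlies later guarantees for inscribed ellipsoids [7], dual volume maximization [8], noisy volume minimization [9] and maximum-volume factorization [10]. The facet-based condition of [11] can hold without the SSC, but it concerns a different criterion.

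Every version of the SSC requires the convex hull of the abundances to contain the ball inscribed in the unit simplex. One material whose abundance always stays below $2/N$ therefore voids the guarantee, however well the other materials are represented. Does MVES really fail then, or can purity in some directions make up for heavy mixing in others?

We show that it can. Our main theorem replaces the ball by a family of *test sets* and contains the theorem of [3] as its simplest case. For the model with one abundance cap per endmember, used in the experiments of [12], the method gives a necessary and sufficient condition.

Two special cases of our geometric inequality are classical. The smallest simplex around a ball is regular; see [13], on which [3] relies. Lassak [14] showed that a parallelotope occupies at most a fraction $n!/n^n$ of an $n$-simplex containing it; see also Nevskii [15]. Ball [16] solved a related problem for a single lower-dimensional ellipsoid in a regular simplex. Our inequality treats Minkowski sums of several round and flat pieces together. We also use Klee's facet-centroid theorem [17].

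Section 2 sets up the problem. Section 3 states the results and Section 4 proves them. Section 5 works out an example, and Section 6 concludes.

*Notations:* We fix $N\ge3$ and write $n=N-1$ and $[N]=\{1,\dots,N\}$. The unit vectors are $e_i$, the all-one vector is $\mathbf 1$, and $\mathbf 1_I$ is the indicator vector of $I\subseteq[N]$. The $\ell_p$ norm is $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$. Sums of sets are Minkowski sums. We put $x^J=\prod_{j\in J}x_j$, $1/\infty=0$ and $0^0=1$.

## 2 Problem Statement

### 2.1 Preliminaries

Let $\mathcal H=\{s\in\mathbb R^N\mid \mathbf 1^Ts=1\}$ and $\mathcal T_e=\operatorname{conv}\{e_1,\dots,e_N\}$. Given an $n$-simplex in $\mathcal H$, let $Q$ be the inverse of its vertex matrix. Then $\mathbf 1^TQ=\mathbf 1^T$, and the simplex and its volume are

$$\mathcal T(Q)=\{s\in\mathcal H\mid Qs\ge0\},\qquad \operatorname{vol}\mathcal T(Q)=\frac{\operatorname{vol}\mathcal T_e}{|\det Q|}.\tag{1}$$

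Conversely, every nonsingular $Q$ with $\mathbf 1^TQ=\mathbf 1^T$ defines such a simplex. For an $n$-dimensional set $\mathcal C\subseteq\mathcal H$, let $\mathsf{MVES}(\mathcal C)$ be the set of $n$-simplices in $\mathcal H$ of least volume that contain $\mathcal C$.

The facet centroids of $\mathcal T_e$ are $c_j=(\mathbf 1-e_j)/n$. Every $s\in\mathcal H$ equals $\sum_j(1-ns_j)c_j$, so

$$\mathcal M:=\operatorname{conv}\{c_1,\dots,c_N\}=\{s\in\mathcal H\mid s_j\le 1/n\text{ for all }j\}.\tag{2}$$

**Fact 1** (Klee [17]). *If $\mathcal C$ is compact and convex and $\mathcal T\in\mathsf{MVES}(\mathcal C)$, then $\mathcal C$ contains every facet centroid of $\mathcal T$.*

A short proof is included in Appendix A.

### 2.2 Blind HU Problem Setup

We use the noiseless model of [3]. The pixels are $As_1,\dots,As_L$, where the endmember matrix $A\in\mathbb R^{M\times N}$ has full column rank. The abundance vectors $s_1,\dots,s_L$ lie in $\mathcal T_e$ and span $\mathbb R^N$, and $N$ is known. Put

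$$\mathcal K=\operatorname{conv}\{s_1,\dots,s_L\}.$$

### 2.3 Minimum-Volume Enclosing Simplex

By [3, Proposition 1], the columns of $A$ are the vertices of the unique MVES of the pixels if and only if $\mathsf{MVES}(\mathcal K)=\{\mathcal T_e\}$. In that case we say that MVES is *identifiable*.

Let $\mathcal R(r)=\{s\in\mathcal T_e\mid\|s\|\le r\}$. The best and uniform pixel purity levels are

$$\rho=\max_{s\in\mathcal K}\|s\|,\qquad \gamma=\sup\{r\le1\mid\mathcal R(r)\subseteq\mathcal K\}.$$

Theorems 1 and 2 of [3] state that $\rho>1/\sqrt n$ is necessary for identifiability and that $\gamma>1/\sqrt n$ is sufficient. Neither applies to asymmetric data with $\gamma\le1/\sqrt n<\rho$, which is the range we study.

## 3 Main Results

### 3.1 Test Sets

For $I\subseteq[N]$ with $|I|\ge2$ and for $2\le q\le\infty$, define the compact convex set

$$\mathcal B_q(I)=\mathcal T_e\cap\{\tau(\mathbf 1_I-w)\mid \tau>0,\ \operatorname{supp}w\subseteq I,\ \|w\|_q\le1\}.$$

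The set $\mathcal B_\infty(I)$ is the face $\operatorname{conv}\{e_i\mid i\in I\}$, and $\mathcal B_2(I)$ is the ball inscribed in that face. Indeed, for $s\in\mathcal H$ supported in $I$ we have $\min_{\tau>0}\|\mathbf 1_I-\tau s\|^2=|I|-\|s\|^{-2}$. Thus $s\in\mathcal B_2(I)$ exactly when $\|s\|^2\le1/(|I|-1)$. Equivalently,

$$(|I|-1)\,\mathcal B_2(I)=\{\mathbf 1_I-w\mid\operatorname{supp}w\subseteq I,\ \mathbf 1^Tw=1,\ \|w\|\le1\}.\tag{3}$$

A *hypertree* is a tuple $(I_1,\dots,I_m)$ of subsets of $[N]$, each with at least two elements, that satisfies two conditions. First, $\sum_b(|I_b|-1)=n$. Second, the graph on $[N]$ joining any two indices in a common $I_b$ is connected.

**Definition 1.** A *basic test set* is a set

$$\mathcal Z=\sum_{b=1}^m\frac{|I_b|-1}{n}\,\mathcal B_{q_b}(I_b),\tag{4}$$

where $(I_1,\dots,I_m)$ is a hypertree, $q_b\in[2,\infty]$, and $\sum_b1/q_b\le1$. A *test set* is a finite combination $\sum_i\theta_i\mathcal Z_i$ of basic test sets, with $\theta_i\ge0$ and $\sum_i\theta_i=1$.

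Every test set lies in $\mathcal T_e$. Three examples will be used.

- *One ball.* Taking $m=1$ and $q_1=2$ gives the inscribed ball $\mathcal R(1/\sqrt n)$.
- *Trees.* A spanning tree on $[N]$, with all $q_b=\infty$, gives the parallelotope $\frac1n\sum_{\{i,j\}}[e_i,e_j]$, where the sum runs over the edges.
- *Two balls.* Split $[N]$ into two groups of size at least two, and link them by one edge. The exponents $(2,2,\infty)$ give the sum of two balls and a segment.

These examples, and all their combinations, are centrally symmetric.

### 3.2 Provable MVES Identifiability

We say that $\mathcal K$ *contains a neighborhood of $\mathcal Z$ in $\mathcal C$* if $\mathcal Z\subseteq\mathcal C$ and, for some $\epsilon>0$, all points of $\mathcal C$ within distance $\epsilon$ of $\mathcal Z$ belong to $\mathcal K$. Our main result is the following.

**Theorem 1.** *Let $\mathcal Z$ be any test set.*

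*(a) If $\mathcal K$ contains a neighborhood of $\mathcal Z$ in $\mathcal T_e$, then MVES is identifiable.*

*(b) If $\mathcal Z$ is centrally symmetric and $\mathcal K\subseteq\mathcal Z$, then MVES is not identifiable.*

For the inscribed ball, the hypotheses of (a) and (b) read $\gamma>1/\sqrt n$ and $\rho\le1/\sqrt n$. This one choice of $\mathcal Z$ thus returns both theorems of [3]. The core of the proof is a determinant inequality.

**Theorem 2.** *For every test set $\mathcal Z$ and every nonsingular $Q\in\mathbb R^{N\times N}$ with $\mathbf 1^TQ=\mathbf 1^T$,*

$$|\det Q|^{1/n}\le1-\sum_{j=1}^N\min_{z\in\mathcal Z}\,[Qz]_j.\tag{5}$$

*In particular, $\mathcal T_e\in\mathsf{MVES}(\mathcal Z)$.*

To measure the gain over the SSC, consider the capped simplex

$$\mathcal U(\alpha)=\{s\in\mathcal T_e\mid s_i\le\alpha_i\text{ for all }i\},\qquad\alpha\in(0,1]^N.$$

Each coordinate reaches $2/N$ on the inscribed ball, so $\mathcal K=\mathcal U(\alpha)$ has $\gamma>1/\sqrt n$ only if *every* cap exceeds $2/N$. The case of equal caps appears in [3, Corollary 1] and [8]. The exact condition involves the *average* cap.

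**Theorem 3.** *Consider the condition*

$$\min_i\alpha_i\ge\frac1{N-1}\qquad\text{and}\qquad\frac1N\sum_{i=1}^N\alpha_i>\frac2N.\tag{6}$$

*If $\mathcal K\supseteq\mathcal U(\alpha)$, then (6) is sufficient for identifiability. If $\mathcal K\subseteq\mathcal U(\alpha)$, then (6) is necessary. Hence for $\mathcal K=\mathcal U(\alpha)$, MVES is identifiable if and only if (6) holds.*

For example, when $N\ge4$, two caps may equal $3/4$ while the other $N-2$ equal $1/(N-1)$. Theorem 3 also determines how small $\gamma$ can be.

**Corollary 1.** *If MVES is identifiable, then*

$$\gamma\ge\gamma_N:=\sqrt{\frac1N+\frac1{N(N-1)^3}}.$$

*For every $N\ge3$, some identifiable data set without pure pixels has $\gamma=\gamma_N$.*

The ball $\mathcal R(\gamma_N)$ has $1/(N-1)$ times the radius of the ball required by the SSC.

The usual proof of identifiability under the SSC [4] bounds $|\det Q|$ using only $Qs\ge0$ on $\mathcal K$ and the scalar equation $\mathbf 1^TQ\mathbf 1=N$. That information is not enough for Theorem 3. Let $\mathcal K=\mathcal U(\alpha)$ with $\alpha_1=1/n$, and replace the first row of the identity matrix by $\mathbf 1^T-ne_1^T$. The resulting matrix meets both constraints and has $|\det Q|=N-2$, which exceeds one for $N\ge4$. Our proof uses all $N$ equations in $\mathbf 1^TQ=\mathbf 1^T$.

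### 3.3 Further Discussion

Test sets can be adapted to constraints other than caps. For any two linear constraints, the necessary condition of Fact 1 becomes sufficient once it holds strictly.

**Proposition 1.** *Suppose that $\mathcal K\supseteq\{s\in\mathcal T_e\mid y^Ts\ge0,\ \tilde y^Ts\ge0\}$, where $y^Tc_j>0$ and $\tilde y^Tc_j>0$ for all $j$. Then MVES is identifiable.*

Lin et al. proved identifiability for $N\ge4$ when every ordered pair of endmembers has a pixel that mixes only those two and is dominated by the first. They asked whether mixtures of three or more endmembers could be allowed [3, Section 3.3]. We consider the following extension, in which $k=2$ is their assumption.

**Assumption 1** (with parameter $2\le k\le N$). For each $I\subseteq[N]$ with $|I|=k$ and each $i\in I$, some abundance vector is supported in $I$ and has $i$th entry greater than $1/2$.

**Theorem 4.** *Put $d=N-2k+2$.*

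*(a) If $d\ge\min\{\sqrt N,12\}$, then Assumption 1 implies identifiability. In particular, $N\ge2k+10$ suffices.*

*(b) If $d<\sqrt N$, then some data satisfying Assumption 1 have $\gamma<1/\sqrt n$.*

*(c) If $N\le2k-2$, then some data satisfying Assumption 1 are not identifiable.*

The SSC therefore reaches only $k\le(N-\sqrt N)/2+1$, while the true threshold is $k=N/2+O(1)$. The two-ball test sets account for the difference.

Some questions remain. Theorem 4 leaves the values $1\le d<\min\{\sqrt N,12\}$ undecided. We do not know whether the restriction $\sum_b1/q_b\le1$ can be removed. For general $\mathcal K$, Theorem 1(a) is only a sufficient condition. As in [3], the results concern the global optimum of the noiseless problem.

## 4 Proof of the Main Results

### 4.1 Proof of Theorem 1

We use the following consequence of Theorem 2, which is proved independently in Section 4.2.

**Lemma 1.** *Let $\mathcal Z$ be a test set and let $\mathcal C\subseteq\mathcal T_e$ be convex. If $\mathcal K$ contains a neighborhood of $\mathcal Z$ in $\mathcal C$, then $\mathcal T_e\in\mathsf{MVES}(\mathcal K)$, and every member of $\mathsf{MVES}(\mathcal K)$ contains $\mathcal C$.*

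*Proof.* Let $\mathcal T(Q)\supseteq\mathcal K$. Since $\mathcal Z\subseteq\mathcal K$, all the minima in (5) are nonnegative, so $|\det Q|\le1$. By (1), $\mathcal T_e$ is optimal.

If $\mathcal T(Q)$ is also optimal, then $|\det Q|=1$ and all these minima vanish. Fix $j$ and choose $z\in\mathcal Z$ with $[Qz]_j=0$. The linear function $s\mapsto[Qs]_j$ is nonnegative on $\mathcal K$, so $z$ is a local minimizer of it on $\mathcal C$. By convexity, $z$ is a global minimizer. Thus $Qs\ge0$ on $\mathcal C$. ∎

For (a), take $\mathcal C=\mathcal T_e$. Every MVES of $\mathcal K$ contains $\mathcal T_e$ and has the same volume, so it equals $\mathcal T_e$.

For (b), reflect $\mathcal T_e$ through the center of $\mathcal Z$. The image contains $\mathcal Z\supseteq\mathcal K$ and has the same volume as $\mathcal T_e$. It differs from $\mathcal T_e$ because a simplex of dimension at least two is not centrally symmetric. ∎

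### 4.2 Proof of Theorem 2

If $\mathcal Z=\sum_i\theta_i\mathcal Z_i$, the right side of (5) is the $\theta$-average of the right sides for the $\mathcal Z_i$. It therefore suffices to treat the basic test set (4). Put $n_b=|I_b|-1$ and $\mathcal B_b=\mathcal B_{q_b}(I_b)$, and define $p_b\in[1,2]$ by $1/p_b+1/q_b=1$.

*Step 1: We normalize each block.* Define $\mu_b\in\mathbb R^N$ and $h_b\in\mathbb R$ by

$$\mu_{bj}=\min_{s\in\mathcal B_b}[Qs]_j,\qquad h_b=1-\mathbf 1^T\mu_b.$$

For $s\in\mathcal B_b$, the vector $Qs-\mu_b$ is nonnegative and has sum $h_b$. Since $Q$ is nonsingular, $Qs$ is not constant on $\mathcal B_b$. Hence $h_b>0$.

Let $V_b$ be the $N\times(n_b+1)$ matrix with columns $(Qe_i-\mu_b)/h_b$, for $i\in I_b$ in increasing order. Each column sums to one. Let $v_{bj}$ be its $j$th row and $x_{bj}$ the sum of that row.

As a linear form in the coordinates $I_b$, the row $v_{bj}$ is nonnegative on $\mathcal B_b$. Every vector $\mathbf 1_{I_b}-w$ with $\operatorname{supp}w\subseteq I_b$ and $\|w\|_{q_b}\le1$ is a nonnegative multiple of a point of $\mathcal B_b$. Duality of norms gives

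$$\|v_{bj}\|_{p_b}\le x_{bj},\qquad\sum_{j=1}^Nx_{bj}=n_b+1.\tag{7}$$

*Step 2: We expand the determinant over hypertrees.* Let $\mathfrak T$ be the set of hypertrees $(J_1,\dots,J_m)$ with $|J_b|=n_b+1$ for all $b$. Write $V_{b,J}$ for the square submatrix of $V_b$ with rows in $J$. We claim that

$$|\det Q|\le D\prod_{b}h_b^{n_b},\qquad D:=\sum_{\mathfrak T}\prod_b|\det V_{b,J_b}|.\tag{8}$$

For $J=\{j_0<\dots<j_a\}$, put

$$\omega_J=(e_{j_1}-e_{j_0})\wedge\dots\wedge(e_{j_a}-e_{j_0}).$$

Consider the linear map on the exterior algebra given by

$$\partial(u_0\wedge\dots\wedge u_a)=\sum_{i=0}^a(-1)^i(\mathbf 1^Tu_i)\,u_0\wedge\dots\wedge\widehat{u_i}\wedge\dots\wedge u_a,$$

where the hat marks an omitted factor. If all the $u_i$ sum to one, the right side equals $(u_1-u_0)\wedge\dots\wedge(u_a-u_0)$. Expand the wedge of the columns of $V_b$ in the standard basis and apply $\partial$. With $Q$ acting on each factor of a wedge, we obtain

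$$Q\,\omega_{I_b}=h_b^{n_b}\sum_{|J|=n_b+1}\det(V_{b,J})\,\omega_J.\tag{9}$$

A product $\omega_{J_1}\wedge\dots\wedge\omega_{J_m}$ is a wedge of $n$ vectors $e_i-e_j$, which we view as the edges of a multigraph on $[N]$. If $(J_1,\dots,J_m)\notin\mathfrak T$, this multigraph is disconnected. It then has a cycle, and the wedge is zero. Otherwise it is a spanning tree, whose edge vectors form a basis of the lattice $\mathbb Z^N\cap\mathbf 1^\perp$. The wedge is then $\pm\omega_{[N]}$.

The matrix $Q$ preserves $\mathbf 1^\perp$ and induces the identity on $\mathbb R^N/\mathbf 1^\perp$. Hence $Q\,\omega_{[N]}=(\det Q)\,\omega_{[N]}$. Taking the wedge of (9) over all $b$ proves (8).

*Step 3: We show that $D\le1$.* The following lemma is proved in Appendix B.

**Lemma 2.** *Let $1\le p\le2$. Suppose that the rows of $V\in\mathbb R^{N\times r}$ satisfy $\|v_j\|_p\le x_j$, where $\sum_jx_j=r$. Then there are numbers $\nu(J)\ge0$, indexed by the $r$-subsets of $[N]$, such that*

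$$\sum_J\nu(J)\le1,\qquad|\det V_J|=(x^J)^{1-1/p}\,\nu(J)^{1/p}.$$

By (7), the lemma applies to each $V_b$ and gives weights $\nu_b$. Put $\lambda_b=1/q_b$ and $\lambda_0=1-\sum_{b=1}^m\lambda_b\ge0$. Then

$$\prod_b|\det V_{b,J_b}|=\Big(\prod_{a}\nu_a(J_a)\Big)^{\lambda_0}\prod_{b}\Big(x_b^{J_b}\prod_{a\ne b}\nu_a(J_a)\Big)^{\lambda_b},$$

because the total exponent of $\nu_a(J_a)$ on the right is $1-\lambda_a=1/p_a$. Hölder's inequality yields $D\le D_0^{\lambda_0}\prod_{b=1}^mD_b^{\lambda_b}$, where

$$D_0=\sum_{\mathfrak T}\prod_a\nu_a(J_a),\qquad D_b=\sum_{\mathfrak T}x_b^{J_b}\prod_{a\ne b}\nu_a(J_a).$$

Since each $\nu_a$ has total mass at most one, $D_0\le1$.

To bound $D_b$, fix sets $J_a$, $a\ne b$, that can be completed to a member of $\mathfrak T$. Their edges from Step 2 form a forest with $n-n_b$ edges. This forest has $n_b+1$ components $C_0,\dots,C_{n_b}$, counting isolated vertices. A set $J_b$ completes the hypertree exactly when it takes one index from each component. The sum of $x_b^{J_b}$ over these completions is therefore

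$$\prod_{i=0}^{n_b}\ \sum_{j\in C_i}x_{bj}\le1,$$

by (7) and the arithmetic–geometric mean (AM–GM) inequality. Summing against the weights $\nu_a$, $a\ne b$, gives $D_b\le1$. Thus $D\le1$.

*Step 4: We conclude.* By (8), Step 3 and weighted AM–GM,

$$|\det Q|^{1/n}\le\sum_b\frac{n_b}{n}h_b=1-\sum_j\sum_b\frac{n_b}n\mu_{bj}=1-\sum_j\min_{z\in\mathcal Z}[Qz]_j.$$

This is (5). If $\mathcal T(Q)\supseteq\mathcal Z$, the right side is at most one, so $\mathcal T_e\in\mathsf{MVES}(\mathcal Z)$ by (1). ∎

### 4.3 Proof of Theorem 3

*Step 1: Necessity.* Let $\mathcal K\subseteq\mathcal U(\alpha)$ and suppose that MVES is identifiable. Fact 1 gives $c_j\in\mathcal K$ for all $j$, so every $\alpha_i\ge1/n$. The set

$$\{s\in\mathcal H\mid s\le\alpha\}=\alpha-(\mathbf 1^T\alpha-1)\mathcal T_e$$

is a simplex that contains $\mathcal K$ and differs from $\mathcal T_e$. Its volume is $(\mathbf 1^T\alpha-1)^n\operatorname{vol}\mathcal T_e$. Identifiability forces $\mathbf 1^T\alpha>2$.

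*Step 2: A test set for sufficiency.* Now assume (6) and $\mathcal K\supseteq\mathcal U(\alpha)$. The star tree centered at $i$ gives the test set

$$\mathcal Z_i=\frac1n\sum_{j\ne i}[e_i,e_j]=\{s\in\mathcal T_e\mid s_j\le1/n\text{ for all }j\ne i\}.$$

Put $\beta_i=\alpha_i-1/n$ and $P=\{i\mid\beta_i>0\}$. We have $0\le\beta_i\le1-1/n$ and $\sum_i\beta_i>1-1/n$, so $|P|\ge2$.

Let $\theta_i=\beta_i/\sum_j\beta_j$ and $\mathcal Z=\sum_i\theta_i\mathcal Z_i$. Then

$$\max_{z\in\mathcal Z}z_i=\frac1n+\theta_i\Big(1-\frac1n\Big).$$

This is less than $\alpha_i$ for $i\in P$ and equals $1/n$ for $i\notin P$. Hence $\mathcal K$ contains a neighborhood of $\mathcal Z$ in

$$\mathcal C=\{s\in\mathcal T_e\mid s_j\le1/n\text{ for all }j\notin P\}.$$

*Step 3: Uniqueness.* By Lemma 1, $\mathcal T_e$ is an MVES of $\mathcal K$, and any MVES $\mathcal T'$ of $\mathcal K$ contains $\mathcal C$. Choose distinct $i,i'\in P$. Both $\mathcal Z_i$ and $\mathcal Z_{i'}$ lie in $\mathcal C$. Since $\operatorname{vol}\mathcal T'=\operatorname{vol}\mathcal T_e$, Theorem 2 shows that $\mathcal T'$ is an MVES of each of them.

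By Fact 1 and (2), the facet centroids $c'_1,\dots,c'_N$ of $\mathcal T'$ lie in $\mathcal Z_i\cap\mathcal Z_{i'}=\mathcal M$. Their convex hull has volume $n^{-n}\operatorname{vol}\mathcal T'=\operatorname{vol}\mathcal M$, so it equals $\mathcal M$. Thus the $c'_j$ are the $c_j$ in some order. The vertices of $\mathcal T'$ are the points $\sum_lc'_l-nc'_j$, and so $\mathcal T'=\mathcal T_e$. ∎

### 4.4 Proof of Corollary 1

Identifiability gives $\mathcal M\subseteq\mathcal K$ by Fact 1. Within $\mathcal H$, each hyperplane $s_j=1/n$ is at distance $(Nn^3)^{-1/2}$ from $\mathbf 1/N$. Also, $\|s\|^2=1/N+\|s-\mathbf 1/N\|^2$ on $\mathcal H$. Hence $\mathcal R(\gamma_N)\subseteq\mathcal M$, and $\gamma\ge\gamma_N$.

For equality, let the abundances be the vertices of $\mathcal U(1/n,a,\dots,a)$ with $3/4<a<1$. There is no pure pixel. Condition (6) holds because $1/n+3n/4\ge2$ for $n\ge2$. For every $r>\gamma_N$, the set $\mathcal R(r)$ contains a point with first coordinate above $1/n$. So $\gamma=\gamma_N$. ∎

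### 4.5 Proof of Proposition 1

Order the points $(y_i,\tilde y_i)\in\mathbb R^2$ coordinatewise. Choose one index for each distinct maximal point. List these indices as $i_1,\dots,i_r$ so that $y$ increases and $\tilde y$ decreases along the list, and join them in a path. Join each remaining index to one listed index whose point is at least as large in both coordinates. This gives a spanning tree; let $\mathcal Z$ be its parallelotope.

If the tree is rooted at $i_r$, each parent has a $y$-value at least that of its child. Therefore

$$\min_{z\in\mathcal Z}y^Tz=\frac1n\sum_{\text{edges }\{i,j\}}\min\{y_i,y_j\}=\frac1n\sum_{i\ne i_r}y_i=y^Tc_{i_r}>0.$$

Rooting the same tree at $i_1$ gives $\min_{z\in\mathcal Z}\tilde y^Tz=\tilde y^Tc_{i_1}>0$. Both constraints are strict on $\mathcal Z$, so Theorem 1(a) applies. ∎

### 4.6 Proof of Theorem 4

Put $h=k-1$, so that $N=2h+d$. For $F\subseteq[N]$ with $|F|=h$, let $\sigma_F=\mathbf 1-2\cdot\mathbf 1_F$. Then $\mathbf 1^T\sigma_F=d$. The inscribed ball has center $\mathbf 1/N$ and radius $(Nn)^{-1/2}$, so

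$$\min_{z\in\mathcal R(1/\sqrt n)}\sigma_F^Tz=\frac1N\left(d-\sqrt{\frac{N^2-d^2}{n}}\right).\tag{10}$$

This is nonnegative exactly when $d\ge\sqrt N$.

*Step 1: Valid inequalities for $\mathcal K$.* Assumption 1 implies the following property.

> (P) If $y^Ts\ge0$ on $\mathcal K$ and $y_i=-\mu<0$, then at most $h$ entries of $y$ are at most $\mu$.

Otherwise we could choose a $k$-set $I\ni i$ on which $y\le\mu$. The abundance vector $s$ associated with $(I,i)$ would satisfy $y^Ts\le-\mu s_i+\mu(1-s_i)<0$.

Write the polytope $\mathcal K$ as $\{s\in\mathcal T_e\mid y^Ts\ge0\text{ for all }y\in\mathcal Y\}$ with $\mathcal Y$ finite. After discarding nonnegative vectors and rescaling, each $y\in\mathcal Y$ has least entry $-1$. By Theorem 1(a), it suffices to find a test set on which every $y\in\mathcal Y$ is strictly positive. We may assume that $\mathcal Y\ne\emptyset$.

For each $y\in\mathcal Y$, use (P) to choose an $h$-set $F$ containing all $j$ with $y_j\le1$. Then $y\ge\sigma_F$, with strict inequality outside $F$.

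If $d\ge\sqrt N$, every $z$ in the inscribed ball has $\sigma_F^Tz\ge0$ by (10). Such a $z$ has positive mass outside $F$, so $y^Tz>0$, as required. It remains to prove (a) for $12\le d<\sqrt N$. In this range $h\ge2$ and $N-h\ge2$.

*Step 2: The sets $F$ cluster in two groups.* For $y\in\mathcal Y$ with its set $F$, define

$$u_j=\min\{y_j-[\sigma_F]_j,\,2\}\in[0,2],\qquad E=\mathbf 1^Tu.$$

Choose $y^*\in\mathcal Y$ with the least value of $E$, and denote its set by $G$ and its vector by $u^*$. For any $y\in\mathcal Y$, put $t=|F\cap G|$ and $r=h-t$. We claim that

$$\min\{t,r\}\le E.\tag{11}$$

We may assume that $t\ge1$. Let $g=u+u^*$, so that $\mathbf 1^Tg\le2E$, and let $\delta=\min_{j\in F\cap G}g_j$. If $\delta\ge2$, then $t\le E$.

Suppose that $\delta<2$. At every index with $g_j<2$, neither truncation is active, so

$$y_j+y_j^*=[\sigma_F+\sigma_G]_j+g_j.\tag{12}$$

In particular, $y+y^*$ has an entry equal to $-(2-\delta)$. By (P), at least $r$ of the $h+r$ indices in $F\cup G$ satisfy $y_j+y^*_j>2-\delta$. By (12), each such index has $g_j\ge2-\delta$, and it has $g_j\ge2=\delta+(2-\delta)$ if it lies in $F\cap G$. All indices in $F\cap G$ have $g_j\ge\delta$. Summing gives

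$$2E\ge t\delta+r(2-\delta)\ge2\min\{t,r\},$$

which proves (11).

*Step 3: A two-ball test set.* Let $\mathcal Z$ be the two-ball test set for the groups $G$ and $[N]\setminus G$, with any linking edge. By (3), each $z\in\mathcal Z$ satisfies

$$nz=\mathbf 1-w-w'+v.$$

Here $v\in\mathcal T_e$, the vectors $w$ and $w'$ are supported in $G$ and its complement respectively, and each of them has sum one and norm at most one. Hence $\sigma_G^T(w+w')=0$ and $\|w+w'\|\le\sqrt2$.

For $y\in\mathcal Y$, put $\hat y=\sigma_F+u$. Then $-\mathbf 1\le\hat y\le y$ and $\mathbf 1^T\hat y=d+E$. For either choice of sign,

$$n\,y^Tz\ge n\,\hat y^Tz\ge d+E-1-\sqrt2\,\|\hat y\pm\sigma_G\|.$$

The entries of $\sigma_F\pm\sigma_G$ are at most $2$, and $\|u\|^2\le2E$. Therefore

$$\|\hat y\pm\sigma_G\|^2\le\|\sigma_F\pm\sigma_G\|^2+6E.$$

Counting entries gives $\|\sigma_F-\sigma_G\|^2=8r$ and $\|\sigma_F+\sigma_G\|^2=8t+4d$. By (11), one of the two signs has $\|\hat y\pm\sigma_G\|^2\le14E+4d$. Using $\sqrt X\le X/28+7$, we get

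$$n\,y^Tz\ge d+E-1-\sqrt{28E+8d}\ge\frac{5d}7-8>0$$

for $d\ge12$. This proves (a).

*Step 4: The lower bounds.* Fix an $h$-set $F$ and $a\in(1/2,1)$. For each pair $(I,i)$, take the abundance vector $ae_i+(1-a)e_j$ with $j\in I\setminus\{i\}$, choosing $j\notin F$ whenever $i\in F$. This is possible because $|I|>|F|$.

These data satisfy Assumption 1. They span $\mathbb R^N$, since one vector for each $i$ gives a strictly column diagonally dominant matrix. They also satisfy $\sigma_F^Ts\ge1-2a$ on $\mathcal K$.

If $d<\sqrt N$, then (10) is negative. For $a$ close to $1/2$, the closed set $\mathcal K$ therefore omits a point of the inscribed ball, which proves (b).

If $N\le2k-2$, then $d\le0$, and $\sigma_F^Tc_j=(d-1)/n<0$ for $j\notin F$. For $a$ close to $1/2$ we have $c_j\notin\mathcal K$, and Fact 1 proves (c). ∎

## 5 Numerical Example

Let $N=3$ and $1/2<a<1$, and take the six abundance vectors

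$$(\tfrac12,\tfrac12,0),\quad(\tfrac12,0,\tfrac12),\quad(1-a,a,0),\quad(1-a,0,a),\quad(0,a,1-a),\quad(0,1-a,a).$$

Their convex hull is $\mathcal U(\frac12,a,a)$. For every such $a$ we have $\gamma=\sqrt{3/8}<1/\sqrt2<\rho$, so the theorems of [3] give no conclusion. Theorem 3 shows that MVES is identifiable exactly when $a>3/4$.

The table evaluates the bound of Corollary 1 for the values of $N$ simulated in [3].

| $N$ | Fully mixed pixel, $1/\sqrt N$ | Least identifiable level, $\gamma_N$ | Threshold of [3], $1/\sqrt{N-1}$ |
|---|---|---|---|
| 3 | 0.5774 | 0.6124 | 0.7071 |
| 4 | 0.5000 | 0.5092 | 0.5774 |
| 5 | 0.4472 | 0.4507 | 0.5000 |
| 6 | 0.4082 | 0.4099 | 0.4472 |

## 6 Conclusion

The inscribed ball behind the SSC is one of many sets that certify MVES identifiability. Choosing the set to match the data gives recovery guarantees when several endmembers appear only in heavily mixed pixels. The resulting condition is exact for capped abundances, and it reaches the lowest uniform purity level at which recovery is possible.

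## Appendix

### A. Proof of Fact 1

By affine invariance, assume that $\mathcal T=\mathcal T_e$. If $c_i\notin\mathcal C$, separation in $\mathcal H$ gives $y$ with $y^Ts\ge0$ on $\mathcal C$ and $y^Tc_i<0$. Put

$$Q=\operatorname{Diag}(\mathbf 1-\epsilon y)+\epsilon\,e_iy^T.$$

Then $\mathbf 1^TQ=\mathbf 1^T$. For small $\epsilon>0$ we have $Qs\ge0$ on $\mathcal C$ and

$$\det Q=\prod_{j\ne i}(1-\epsilon y_j)=1-\epsilon n\,y^Tc_i+O(\epsilon^2)>1.$$

By (1), this contradicts the optimality of $\mathcal T_e$. ∎

### B. Proof of Lemma 2

For every complex $N\times r$ matrix $W$ with columns $w^1,\dots,w^r$, and for $1\le p\le2$,

$$\Big(\sum_{|J|=r}|\det W_J|^p\Big)^{1/p}\le\prod_{i=1}^r\|w^i\|_p.\tag{13}$$

For $p=1$, this follows by expanding each determinant. For $p=2$, it follows from the Cauchy–Binet formula and Hadamard's inequality. The remaining values follow from the multilinear Riesz–Thorin theorem [18, Theorems 4.4.1 and 5.1.1]: a complex multilinear map $\ell_p\times\dots\times\ell_p\to\ell_p$ that has norm at most one for $p=1$ and $p=2$ has norm at most one for every $p\in[1,2]$.

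Let $W$ have rows $x_j^{1/p-1}v_j$, with a zero row when $x_j=0$, and put $\nu(J)=|\det W_J|^p$. The formula for $|\det V_J|$ follows by scaling rows. Moreover,

$$\sum_{i=1}^r\|w^i\|_p^p=\sum_{j:\,x_j>0}x_j^{1-p}\|v_j\|_p^p\le\sum_jx_j=r.$$

By (13) and AM–GM, $\sum_J\nu(J)\le\prod_i\|w^i\|_p^p\le1$. ∎

## References

[1] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, vol. 32, no. 3, 1994.

[2] T.-H. Chan, C.-Y. Chi, Y.-M. Huang, and W.-K. Ma, "A convex analysis based minimum-volume enclosing simplex algorithm for hyperspectral unmixing," *IEEE Trans. Signal Process.*, vol. 57, no. 11, 2009.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015. arXiv:1406.5273.

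[4] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[5] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, 2014.

[6] X. Fu, K. Huang, B. Yang, W.-K. Ma, and N. D. Sidiropoulos, "Robust volume minimization-based matrix factorization for remote sensing and document clustering," arXiv:1608.04290, 2016.

[7] C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang, "Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization," arXiv:1708.02883, 2017.

[8] M. Abdolali, G. Barbarino, and N. Gillis, "Dual simplex volume maximization for simplex-structured matrix factorization," arXiv:2403.20197, 2024.

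[9] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[10] O. Vu Thanh and N. Gillis, "Maximum-volume nonnegative matrix factorization," arXiv:2602.04795, 2026.

[11] M. Abdolali and N. Gillis, "Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms," *SIAM J. Math. Data Sci.*, vol. 3, no. 2, 2021.

[12] M. S. Ang and N. Gillis, "Algorithms and comparisons of non-negative matrix factorization with volume regularization for hyperspectral unmixing," arXiv:1903.04362, 2019.

[13] L. Gerber, "The orthocentric simplex as an extreme simplex," *Pacific J. Math.*, vol. 56, no. 1, 1975.

[14] M. Lassak, "Parallelotopes of maximum volume in a simplex," *Discrete Comput. Geom.*, vol. 21, 1999.

[15] M. V. Nevskii, "On a property of $n$-dimensional simplices," *Math. Notes*, vol. 87, no. 4, 2010.

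[16] K. Ball, "Ellipsoids of maximal volume in convex bodies," *Geom. Dedicata*, vol. 41, 1992.

[17] V. Klee, "Facet-centroids and volume minimization," *Studia Sci. Math. Hungar.*, vol. 21, 1986.

[18] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.
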